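# The size loss in Yao's XOR lemma

Claude

*Autonomous unpublished manuscript*

**Abstract.** Yao's XOR lemma says that if size-$s$ circuits predict $f$ with advantage at most $\delta$, then size-$s'$ circuits predict the parity of $k$ copies of $f$ with advantage at most $\delta^k+\varepsilon$. All known proofs have $s'\le\mathrm{poly}(\varepsilon)\cdot s$, and Impagliazzo asked in 1995 whether anything needs to be lost. We prove unconditionally that the lemma, in its standard form for arbitrary input distributions, must lose a polynomial in $1/\varepsilon$, for every constant $\delta$ and every $k\ge2$. For two copies and $\delta\le\sqrt\varepsilon$, we determine the loss up to logarithmic factors: it is $\delta^2/\varepsilon^2$.

The picture changes when the target is relaxed to $(\delta+\eta)^k$ for a constant $\eta$. Under every distribution, a reduction then needs to store only a constant number of examples per copy. As a result, proving a superlogarithmic loss in this regime would give superlinear circuit lower bounds for linear space. For predicates sampled with a random oracle, we show that the bound $(\delta+\eta)^k$ holds at a cost polynomial in $k$.

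## 1 Introduction

Hardness amplification turns a function that is somewhat hard to predict into one that is almost impossible to predict. Its basic tool is Yao's XOR lemma [Yao82, Lev87, GNW11]. Let $f$ be a $\pm1$-valued function with inputs drawn from a distribution $\mathcal D$. The *advantage* of a predictor $h$ is $\mathbb E[h(x)f(x)]$, and $\mathrm{adv}_s(f)$ is the largest advantage of a size-$s$ circuit. Let $f^{\oplus k}(x_1,\dots,x_k)=\prod_i f(x_i)$, with inputs drawn from $\mathcal D^k$. The lemma states that for every $\mathcal D$,

$$\mathrm{adv}_s(f)\le\delta\quad\Longrightarrow\quad \mathrm{adv}_{s'}(f^{\oplus k})\le\delta^k+\varepsilon. \tag{1}$$

For fixed $\delta$ and $k$, the standard proofs give $s'=\Omega(\varepsilon^2s)$.

The conclusion thus concerns much smaller circuits than the hypothesis, and it never certifies an advantage below about $s^{-1/2}$. Impagliazzo [Imp95] asked for the reason, and suggested that the parity ought to remain hard for the same resources as $f$.

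**Proofs versus statements.** Black-box proofs must incur a loss [SV10, AS14, GSV18], as must some more general reductions [Sha23]. These results do not say whether (1) is *true* with $s'=s$. The hardcore theorem was in the same position until Blanc, Hayderi, Koch, and Tan [BHKT24] showed by a counting argument that its size loss is real. They left the corresponding question for the XOR lemma open.

## 2 This work

### 2.1 First result: The size loss is necessary

We show that (1) is false without a polynomial loss, even for mildly hard functions.

> **Theorem 1.** Fix $\delta\in(0,1)$ and $k\ge2$. For all sufficiently small $\varepsilon$ and all $s\ge\varepsilon^{-2}$, there are $f$ and $\mathcal D$ such that:
> 1. **One copy is hard:** $\mathrm{adv}_s(f)\le\delta$.
> 2. **A much smaller circuit beats the XOR bound:** a circuit of size $O_{\delta,k}(\sqrt\varepsilon\,\log(1/\varepsilon)\cdot s\log s)$ has advantage greater than $\delta^k+\varepsilon$ on $f^{\oplus k}$.

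For two copies of a harder function we obtain the optimal loss.

> **Theorem 2.** Let $\varepsilon$ be sufficiently small, $200\varepsilon\le\delta\le\sqrt\varepsilon$, and $s\ge\varepsilon^{-3}$. There are $f$ and $\mathcal D$ such that:
> 1. **One copy is hard:** $\mathrm{adv}_s(f)\le\delta$.
> 2. **A much smaller circuit beats the XOR bound:** a circuit of size $O((\varepsilon/\delta)^2\log(1/\varepsilon)\cdot s\log s)$ has advantage greater than $2\varepsilon\ge\delta^2+\varepsilon$ on $f^{\oplus2}$.

Levin's argument proves (1) for $k=2$ with $s'=\Omega((\varepsilon/\delta)^2s/\log(2/\delta))$; see Appendix A. Theorem 2 is therefore tight up to logarithmic factors. For even $k$, applying its circuit to $k/2$ pairs gives advantage $(2\varepsilon)^{k/2}$, which can be nearly the square root of $\delta^k$.

**Remark (Scope).** The distributions in these theorems are not uniform. For the uniform distribution we obtain the loss of Theorem 2 only at small sizes (Section 3.1). Because of the factor $\log s$, Theorem 1 is informative when $\log s\ll\varepsilon^{-1/2}/\log(1/\varepsilon)$. We do not show that the full loss $1/\varepsilon^2$ is necessary, and we prove no loss when $\delta$ is constant and $\delta^k\le\varepsilon^{1.01}$. Our second result explains the last limitation.

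### 2.2 Second result: Many copies cost almost no non-uniformity

Let $C$ be a predictor for $f^{\oplus k}$. An *$N$-point decoder* for $C$ consists of an index $j$, a nonempty list $P_i$ of at most $N$ labeled examples for each $i\ne j$, a threshold $t$, and a sign. On input $x$ it outputs

$$\pm\,\mathrm{sign}\Big(\sum_{(x_i,b_i)\in P_i,\ i\ne j}C(x_1,\dots,x_{j-1},x,x_{j+1},\dots,x_k)\prod_{i\ne j}b_i\;-\;t\Big).$$

> **Theorem 3.** Let $f$, $\mathcal D$, and $k$ be arbitrary, and let $0<\eta<\theta\le1$. If $C$ has advantage at least $\theta^k$ on $f^{\oplus k}$, then some $O(\eta^{-3})$-point decoder for $C$ has advantage at least $\theta-\eta$ on $f$.

The usual reductions store about $\theta^{-2k}$ examples. Here the number of examples per copy is independent of $k$. For constant $\eta$, the decoder's description is only a constant factor longer than that of $C$. In this sense Impagliazzo's suggestion is correct when the resource is description length.

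**Corollary 2.1.** *Suppose every language in $\mathsf{SPACE}(O(n))$ has circuits of size $O(n)$. Then for all constants $0<\delta<\theta<1$ there is a $c>0$ such that, for all large $s$ and all $f,\mathcal D,k$,*

$$\mathrm{adv}_s(f)\le\delta\quad\Longrightarrow\quad\mathrm{adv}_{cs/\log s}(f^{\oplus k})<\theta^k.$$

To our knowledge, linear-size circuits have not been ruled out even for $\mathsf E$. In [BHKT24], taking $f$ to be non-explicit removed the need for explicit circuit lower bounds. Corollary 2.1 shows that for the XOR lemma with many copies, even a non-explicit example of superlogarithmic loss would prove such a bound.

### 2.3 Third result: Exponential decay with a random oracle

The decoder of Theorem 3 may take time exponential in $k$. The "dream" XOR lemma [GNW11] asks for exponential decay at a polynomial cost in time. Rudich observed that it fails relative to a specially designed oracle (see [GNW11]). We prove it for samplable predicates in the random oracle model, where time is measured in queries.

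Let $O$ be a uniformly random Boolean function on a finite domain. A *$q$-query sampler* $G$ is a randomized algorithm that makes at most $q$ queries to $O$ and outputs an input $x$ and a label $b\in\{\pm1\}$. For an algorithm $A$ and a fixed $O$, write $\mathrm{adv}_A(O)=\mathbb E[A^O(x)\,b]$.

An *$(S,T)$-attacker* is a family of $2^S$ algorithms $B_a$, one for each advice string $a$, each making at most $T$ queries. Its advantage on $k$ independent runs of $G^O$ is

$$\mathrm{Adv}(O)=\max_a\Big|\mathbb E\Big[B_a^O(x_1,\dots,x_k)\prod_ib_i\Big]\Big|.$$

> **Theorem 4.** For every $q$-query sampler, all $k,S,T\ge1$, and $\eta\in(0,1)$, there is an algorithm $A$, with no advice and $\mathrm{poly}(q,k,S,T,1/\eta)$ queries, such that every $(S,T)$-attacker satisfies
> $$\Pr_O\big[\mathrm{Adv}(O)\le(\mathrm{adv}_A(O)+\eta)^k\big]\ge1-\eta.$$

### 2.4 Other related work

Kumar [Kum25] simplified and extended the hardcore result of [BHKT24]. Conditional counterexamples to dream amplification are known for one-way functions and signatures [DJMW12]. For the XOR lemma, one is known from ideal obfuscation and further cryptographic assumptions [BIKSW22]. These concern large $k$, whereas Theorems 1 and 2 concern fixed $k$ and assume nothing.

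For the uniform distribution, XOR lemmas with little advice follow from list decoding [Tre03, IJKW10]; see also [PT26] for boosting via list decoding. Those decoders generate their own inputs, which is not possible for an arbitrary $\mathcal D$.

XOR lemmas without the dependence on $\varepsilon$ are known for query algorithms when each copy has its own independent oracle [MPR07, Dru12]. In Theorem 4, all copies share one oracle and the attacker has advice about it.

## 3 Proof overview for Theorems 1 and 2

### 3.1 A warm-up for the uniform distribution

We start from Aaronson's Forrelation distribution [Aar10]. Let $g:\mathbb F_2^m\to\mathbb R$ have independent standard Gaussian values, and let $g'$ be its orthonormal Hadamard transform. Put $f(0,x)=\mathrm{sign}\,g(x)$ and $f(1,y)=\mathrm{sign}\,g'(y)$. Each half of $f$ is a uniformly random function, so for $s\ge m$, with high probability $\mathrm{adv}_s(f)=O(\sqrt{s\log s/2^m})$.

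On the other hand, $(-1)^{\langle x,y\rangle}$ predicts $f(0,x)f(1,y)$ with expected advantage $\frac2\pi\arcsin 2^{-m/2}$. This advantage never exceeds $2^{-m/2}$, so it is $\Omega(2^{-m/2})$ with constant probability. Taking $\varepsilon=\Theta(2^{-m/2})$ gives hardness $\delta$ at size $\tilde\Omega(\delta^2/\varepsilon^2)$, and a parity predictor of size $O(\log(1/\varepsilon))$.

The gap in this example is only additive, since the whole truth table has $O(1/\varepsilon^2)$ bits.

### 3.2 Inputs that describe predictors

To obtain a multiplicative loss, we make each input a long description of a weak predictor for inputs of the other type. Storing $L$ such predictors should then cost $L$ times the length of an input.

Inputs of type 0 will be vectors $a_1,\dots,a_N$ with random labels $\varphi_i$. An input of type 1 will be a vector whose inner products with the $a_i$ are slightly correlated with either $\varphi$ or $-\varphi$. Its label says which. As in [BHKT24], we first handle a simple model, here functions of $L$ linear forms, and then lift to circuits.

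The next two lemmas use the parameters

$$0<\rho\le\tfrac18,\quad 1\le L\le\rho^{-2},\quad d\ge L^2+20\log\tfrac1\rho,\quad N=\Big\lfloor\frac d{8\rho^2}\Big\rfloor,\quad m=1+\big\lceil4d\log\tfrac1\rho\big\rceil, \tag{2}$$

where $L$ and $d$ are integers.

**Lemma 3.1 (Many weak predictors, no good small set).** *There are $a_1,\dots,a_N\in\mathbb F_2^m$, all with first coordinate $1$, such that for at least $3/4$ of all $\varphi\in\{\pm1\}^N$ there is a density $p$ on $\mathbb F_2^m$ satisfying:*

1. *$\varphi_i\,\hat p(a_i)\ge\rho/2$ for every $i$.*
2. *$\sum_{a\in V\setminus\{0\}}\hat p(a)^2\le4\rho^2L$ for every subspace $V$ of dimension at most $L$.*

### 3.3 Lifting to circuits

We hide the coordinates behind a random linear map. A fixed predictor then correlates with more than $L$ independent hidden forms only with probability $2^{-\Omega(mL)}$, which allows a union bound.

**Lemma 3.2 (Lifting).** *Let $n=10m$ and $\sigma=8\rho\sqrt L$. Let $\mathcal H$ be any family of at most $2^{dL}$ functions $\{0,1\}\times\mathbb F_2^n\to\{-1,0,1\}$. There is a labeled distribution on $\{0,1\}\times\mathbb F_2^n$, whose first bit (the type) is uniform, such that:*

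1. *$\mathbb E[b\,h]\le\sigma\sqrt{\mathbb E|h|}+\sigma^2$ for every $h\in\mathcal H$, where $b$ is the label.*
2. *For independent examples $(x,b)$ of type 0 and $(y,b')$ of type 1, $\mathbb E[bb'(-1)^{\langle x,y\rangle}]\ge\rho/2$.*

Theorem 2 follows directly. For Theorem 1 we also attach a noisy copy of the label to each input. The copy is reliable enough that large circuits gain very little by overruling it. The product of two such copies, however, is less reliable than the inner product.

## 4 Proof overview for Theorems 3 and 4

Levin's proof fixes the inputs of $C$ one at a time and finds a step at which the advantage grows only slightly. For Theorem 3, we first replace $\mathcal D$ in each coordinate by a small sample and then run this argument. Choosing the best input at each step would overfit the sample, so we track a high moment of the advantage instead of its maximum.

For Theorem 4, the algorithm $A$ queries the positions that the sampler is likely to have read, as in [IR89, BM09]. Whenever $A$ remains uncertain, we pair the sampler's run with a run of the opposite label that looks the same to $A$. If even one pair is touched by neither the attacker nor another copy, exchanging its two runs cancels the attacker's advantage exactly. We show that the probability of having no such pair decays exponentially in the number of copies.

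## 5 Preliminaries

Circuits have arbitrary fan-in-two gates and may use constants. Size counts gates, and outputs are read as $\pm1$. All probability spaces below are finite, $\log$ is base two, and $\mathrm{sign}(0)=1$.

On $\mathbb F_2^m$ we write $\chi_a(y)=(-1)^{\langle a,y\rangle}$ and $\hat h(a)=\mathbb E_y[h(y)\chi_a(y)]$ for uniform $y$. A *density* is a nonnegative function of mean $1$.

**Fact 5.1 (Counting).** There is a constant $c_1\ge40$ such that, for $s\ge2$, there are at most $2^{c_1s\log s}$ pairs of size-$s$ circuits on at most $s^3$ inputs.

**Fact 5.2 (Hoeffding).** A sum of $w$ independent variables in $[-1,1]$ exceeds its mean by more than $\sqrt{2wt}$ with probability at most $e^{-t}$.

**Fact 5.3 (Marcinkiewicz–Zygmund).** If $\bar X$ is the average of $N$ independent copies of $X$ and $r\ge2$, then $\|\bar X-\mathbb EX\|_r\le2\sqrt{r/N}\,\|X\|_r$. This form follows from symmetrization and Khintchine's inequality.

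A *labeled distribution* is a distribution on pairs $(x,b)$ with $b\in\{\pm1\}$. Advantages are defined with $b$ in place of $f(x)$.

**Claim 5.4 (From labels to functions).** *Suppose a labeled distribution has $\mathrm{adv}_s<\delta$, and a circuit $C$ has advantage greater than $\theta$ on the product of $k$ independent labels. Then the same holds for some function $f$ and distribution $\mathcal D$.*

*Proof.* Draw $M$ independent examples $(x_t,b_t)$. Let $\mathcal D$ be uniform on the strings $(t,x_t)$, and set $f(t,x_t)=b_t$. For a fixed size-$s$ circuit $H$, the terms $H(t,x_t)b_t$ are independent. Each has mean at most $\mathrm{adv}_s$, since $t$ can be hardwired.

As $M\to\infty$ there are only $(\log M)^{O(1)}$ such circuits. By Fact 5.2, with probability tending to $1$ all of them have advantage below $\delta$. The empirical distribution converges, so $C$, ignoring the tags $t$, keeps advantage above $\theta$. ∎

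## 6 Hardness for few linear forms: Proof of Lemma 3.1

Note that $N\ge d/(16\rho^2)\ge2d$. Choose $N$ vectors in $\mathbb F_2^{m-1}$ greedily, each avoiding all sums of fewer than $2d$ earlier ones. This is possible because the number of such sums is at most $(eN/2d)^{2d}<\rho^{-4d}\le2^{m-1}$. Prepend a $1$ to each vector to obtain $a_1,\dots,a_N$.

Any $2d$ of these are linearly independent. Hence the sums $a_S=\sum_{i\in S}a_i$ with $|S|\le d$ are distinct. Writing $\varphi_S=\prod_{i\in S}\varphi_i$, consider the Riesz product

$$P=\prod_{i=1}^N(1+\rho\varphi_i\chi_{a_i})=\sum_{S\subseteq[N]}\rho^{|S|}\varphi_S\chi_{a_S},$$

which is positive. Let $P_{\rm lo}$ consist of the terms with $|S|\le d$, and let $P_{\rm hi}=P-P_{\rm lo}$.

**The high part.** For uniform $\varphi$ the products $\varphi_S$ are orthonormal, so

$$\mathbb E_\varphi\|P_{\rm hi}\|_2^2=\sum_{t>d}\binom Nt\rho^{2t}\le\sum_{t>d}(e/8)^t\le2^{-d}.$$

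Thus $\|P_{\rm hi}\|_2\le2\cdot2^{-d/2}\le\rho/10$ for at least $3/4$ of all $\varphi$. Fix such a $\varphi$. Then $\hat P(0)\in[0.98,1.02]$ and $\varphi_i\hat P(a_i)\ge0.9\rho$. The density $p=P/\hat P(0)$ therefore satisfies item 1.

**The low part.** Let $\dim V\le L$, and consider the sets $S$ with $|S|\le L$ and $a_S\in V$. Viewed in $\mathbb F_2^N$, they span a space of dimension at most $L$. Otherwise, take $L+1$ independent ones. Their images in $V$ are dependent, which yields a nonempty set $S'$ with $|S'|\le L(L+1)\le2d$ and $a_{S'}=0$, a contradiction.

A subspace of dimension $\ell$ projects injectively onto some $\ell$ coordinates. The nonempty sets under consideration therefore satisfy

$$\sum_S\rho^{2|S|}\le(1+\rho^2)^L-1\le2\rho^2L.$$

Every other nonzero $a\in V$ has $|\hat P_{\rm lo}(a)|\le\rho^{L+1}$, and these contribute at most $2^L\rho^{2L+2}\le\rho^2$ in total. By Parseval and the triangle inequality,

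$$\Big(\sum_{a\in V\setminus\{0\}}\hat p(a)^2\Big)^{1/2}\le\frac{\rho\sqrt{3L}+\rho/10}{0.98}\le2\rho\sqrt L.\qquad∎$$

## 7 From linear forms to circuits: Proof of Lemma 3.2

**Choosing the linear map.** Call $\Gamma\in\mathbb F_2^{m\times n}$ *good for* $g:\mathbb F_2^n\to[-1,1]$ if the vectors $a$ with $|\hat g(\Gamma^\top a)|\ge2^{-2m}$ span a space of dimension at most $L$.

By Parseval, $g$ has at most $2^{4m}$ coefficients this large. For uniform $\Gamma$, the images under $\Gamma^\top$ of linearly independent vectors are independent and uniform. So $\Gamma$ fails to be good with probability at most

$$(2^m\cdot2^{4m}\cdot2^{-n})^{L+1}\le2^{-5mL}.$$

It fails to have rank $m$ with probability at most $2^{m-n}$. Since $m\ge12d$, we can fix a rank-$m$ matrix $\Gamma$ that is good for $h(1,\cdot)$ and $|h(1,\cdot)|$ for every $h\in\mathcal H$.

**Examples of type 0.** Choose $i\in[N]$ uniformly, and output $x=\Gamma^\top a_i$ with label $\varphi_i$. For fixed $h$ and uniform $\varphi$, Fact 5.2 with $t=2dL$ shows that, conditioned on type 0,

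$$\mathbb E[b\,h]\le\sqrt{4dL/N}\,\sqrt{\mathbb E|h|}\le\sigma\sqrt{\mathbb E|h|}, \tag{3}$$

except with probability $e^{-2dL}$ over $\varphi$. Since $2^{dL}e^{-2dL}<3/4$, we can fix a $\varphi$ for which (3) holds for all $h\in\mathcal H$ and Lemma 3.1 supplies a density $p$.

**Examples of type 1.** Choose the label $b$ uniformly. Draw $y\in\mathbb F_2^n$ with density $p(\Gamma y)$ if $b=1$, and with density $p(\Gamma y+e_1)$ if $b=-1$. We have $(-1)^{\langle\Gamma^\top a_i,y\rangle}=\chi_{a_i}(\Gamma y)$ and $\chi_{a_i}(e_1)=-1$. The expectation in item 2 is therefore $\frac1N\sum_i\varphi_i\hat p(a_i)\ge\rho/2$.

**Hardness of type 1.** Put $\sigma_0=2\rho\sqrt L$. Suppose $\Gamma$ is good for $g$, and let $V$ be the span in the definition of goodness. We have

$$\mathbb E[g(y)\mid b=1]=\sum_a\hat p(a)\,\hat g(\Gamma^\top a),$$

and for $b=-1$ each term is multiplied by $\chi_a(e_1)$. The terms outside $V$ total at most $2^m2^{-2m}\le\sigma_0^2$ in absolute value. On $V\setminus\{0\}$ we use Cauchy–Schwarz, Lemma 3.1, and the injectivity of $\Gamma^\top$. For both values of $b$, this gives

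$$\big|\mathbb E[g(y)\mid b]-\hat g(0)\big|\le\sigma_0\|g\|_2+\sigma_0^2. \tag{4}$$

Take $g=h(1,\cdot)$ and $u=\|g\|_2^2$, which is also the mean of $|g|$ under the uniform distribution. Applying (4) to $|g|$ gives $u\le\mathbb E|g(y)|+\sigma_0\sqrt u+\sigma_0^2$, and hence $\sqrt u\le\sqrt{\mathbb E|g(y)|}+2\sigma_0$. Applying (4) to $g$ now shows that, conditioned on type 1,

$$\mathbb E[b\,h]\le\sigma_0\sqrt u+\sigma_0^2\le\sigma_0\sqrt{\mathbb E|h|}+3\sigma_0^2.$$

Averaging this with (3) and using the concavity of the square root proves item 1. ∎

## 8 Proofs of Theorems 1 and 2

Both proofs use the following instance of Lemma 3.2. Let $\rho$ be sufficiently small, $1\le L\le\rho^{-2}$, and $s\ge\max(L^3,1/\rho)$. Take $d=\lceil c_1s\log s/L\rceil$. Then $d\ge40L^2\log s$, so (2) holds, and

$$n=O\big(s\log s\cdot\log(1/\rho)/L\big). \tag{5}$$

In particular, $n+1\le s^3$. By Fact 5.1, we may take $\mathcal H$ to be the set of averages of two size-$s$ circuits. The inner product has circuits of size $O(n)$.

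### 8.1 Proof of Theorem 2

Take $\rho=12\varepsilon$ and $L=\lfloor(\delta/16\rho)^2\rfloor$. Then $1\le L\le1/\varepsilon$ and $\sigma\le\delta/2$. Every size-$s$ circuit has advantage at most $\sigma+\sigma^2<\delta$.

Given two inputs, output $(-1)^{\langle x,y\rangle}$ if their types differ, and $1$ otherwise. On two inputs of the same type, the advantage is the square of that type's mean label, so it is nonnegative. The total advantage is therefore at least $\rho/4=3\varepsilon$. Since $L=\Theta(\delta^2/\varepsilon^2)$, the theorem follows from (5) and Claim 5.4. ∎

### 8.2 Proof of Theorem 1

Set

$$c=\frac{(\delta/2)^k(1-\delta)^2}8,\quad\rho=\frac{4\varepsilon}c,\quad L=\Big\lfloor\frac c{1024k\sqrt\rho}\Big\rfloor,\quad\alpha=\frac{\sqrt\rho}2,\quad\xi=\frac{2\sigma^2}\alpha,\quad\delta_0=\delta-2\xi.$$

Then $\xi=256\rho^{3/2}L\le c\rho/(4k)$. For small $\varepsilon$, the conditions at the start of this section hold and $\delta_0\ge\delta/2>\alpha$. Define $\beta\in(0,\delta)$ by $\beta+(1-\beta)\alpha=\delta_0$.

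Append a flag and a sign $w$ to each input $z$. Independently of the example, the flag is *easy* with probability $\beta$, and then $w=b$. Otherwise the flag is *hard*, and $w$ is $b$ times an independent sign of mean $\alpha$. Thus $\mathbb E[bw]=\delta_0$.

**One copy is hard.** Let $H(z,w)$ be a size-$s$ circuit with its flag set to hard. Write $H(z,w)=w\,g(z)+h(z)$. Then $h=(H(\cdot,1)+H(\cdot,-1))/2$ lies in $\mathcal H$, and $|g|=1-|h|$. By Lemma 3.2,

$$\mathbb E[bH]\le\alpha(1-\mathbb E|h|)+\sigma\sqrt{\mathbb E|h|}+\sigma^2\le\alpha+\frac{\sigma^2}{4\alpha}+\sigma^2\le\alpha+\xi.$$

Including the easy inputs, the advantage is at most $\delta_0+\xi<\delta$.

**The parity is easier.** Output $w_1\cdots w_k$, with one exception: if the first two inputs are both hard and have different types, replace $w_1w_2$ by the inner product predictor. The exception occurs with probability $(1-\beta)^2/2$. When it does, the advantage on the first two labels rises from $\alpha^2=\rho/4$ to at least $\rho/2$. The overall advantage is thus at least

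$$\delta_0^k+\delta_0^{k-2}(1-\beta)^2\rho/8\ \ge\ \delta^k-2k\xi+c\rho\ \ge\ \delta^k+2\varepsilon.$$

The circuit has size $O(n+k)$, and $L=\Theta_{\delta,k}(\varepsilon^{-1/2})$. We conclude by (5) and Claim 5.4. ∎

## 9 Decoding from few examples: Proof of Theorem 3

Let $r=\lceil2/\eta\rceil$ and $N=\lceil16r/\eta^2\rceil$. For each coordinate $i$, draw $N$ independent samples from $\mathcal D$. For $0\le j\le k$, let $Z_j$ be the average of $C\cdot f^{\oplus k}$ when coordinates $i\le j$ are fixed to their first sample and coordinates $i>j$ range over all of their samples.

Each $Z_j$ has mean at least $\theta^k$ and absolute value at most $1$. Hence $\theta^k\le\|Z_j\|_r\le1$, and some $j\ge1$ satisfies

$$\|Z_{j-1}\|_r\ge\theta\|Z_j\|_r. \tag{6}$$

Condition on the samples of all coordinates other than $j$. Let $h(x)$ be the average of $C\cdot\prod_{i\ne j}f(x_i)$ with $x_j=x$ and the other coordinates treated as in $Z_j$. Then $Z_j$ is distributed as $X=f(x)h(x)$ for $x\sim\mathcal D$, and $Z_{j-1}$ is the average $\bar X$ of $N$ independent copies of $X$.

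Raise (6) to the $r$th power. By averaging, some conditioning has $\|X\|_r>0$ and $\|\bar X\|_r\ge\theta\|X\|_r$. Fix it, and rescale $h$ so that $\|h\|_r=1$. By Fact 5.3,

$$|\mathbb E[fh]|\ge\theta-2\sqrt{r/N}\ge\theta-\eta/2.$$

Let $\tilde h$ be $h$ clipped to $[-1,1]$. Bernoulli's inequality gives $|h-\tilde h|\le|h|^r/r$, so $|\mathbb E[f\tilde h]|\ge\theta-\eta$. Finally, $\tilde h$ is the average of $\mathrm{sign}(h-t)$ over uniform $t\in[-1,1]$. Some threshold and sign therefore achieve advantage at least $\theta-\eta$. ∎

**Proof of Corollary 2.1.** Suppose that $C$ has size at most $s'$, where $s'\ge2$, and advantage at least $\theta^k$. Each copy that $C$ does not read contributes a factor $\mathbb E[f]$ to its advantage, and $|\mathbb E[f]|\le\delta<\theta$. Deleting these copies, and negating $C$ if necessary, we may assume $1\le k\le2s'$.

Apply Theorem 3 with $\eta=(\theta-\delta)/2$. Since $C$ reads at most $2s'$ input bits, the decoder is specified by:

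- the circuit $C$, using $O(s'\log s')$ bits;
- the labels of the stored examples and the bits of them that $C$ reads, using $O(Ns')$ bits;
- an index, a sign, and an integer threshold, using $O(k\log N)$ bits.

Given this description and the relevant bits of $x$, the decoder can be evaluated in linear space. By hypothesis, this evaluation problem has linear-size circuits. Hardwiring the description gives a circuit of size $O_{\delta,\theta}(s'\log s')$ with advantage greater than $\delta$ on $f$. For $s'=cs/\log s$ and small enough $c$, this is a contradiction. ∎

## 10 The random oracle model: Proof of Theorem 4

We may assume $q\ge1$. Let $\gamma=\eta/16$, let $m$ be the least even integer that is at least $(S+\log(1/\gamma))/\gamma$, and set

$$K=mk,\qquad\tau_1=\frac\gamma{mT},\qquad R=\Big\lceil\frac q{\gamma\tau_1}\Big\rceil,\qquad\tau_0=\frac{\gamma^3\tau_1}{8K(q+R)}.$$

### 10.1 The algorithm for one copy

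**Phase 0.** Ignore the input. While there is an unqueried position that $G$ reads with probability at least $\tau_0$, conditioned on the answers so far, query the first such position. Each query finds a new position of an independent run of $G$ with probability at least $\tau_0$. The expected number of queries is therefore at most $q/\tau_0$. Abort if more than $q/(\gamma\tau_0)$ are needed, which happens with probability at most $\gamma$.

From now on we condition on a non-aborted outcome of Phase 0. The remaining oracle bits are uniform, and "position" refers only to these.

**Phase 1.** Given $x$, repeat the procedure with threshold $\tau_1$, now conditioning on $x$ as well and referring to the run that produced $x$. Make at most $R$ queries. The *view* $u$ consists of $x$ and these queries and answers. Output $\mathrm{sign}\,\mathbb E[b\mid u]$.

The advantage of this algorithm $A$ is $\mu=\mathbb E\big|\mathbb E[b\mid u]\big|$. Call $u$ *finished* if no unqueried position has conditional probability at least $\tau_1$ of having been read by $G$. As in Phase 0, $u$ is unfinished with probability at most $\gamma$.

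A *run* $v$ records the coins of $G$ and all queries and answers of $G$ and of Phase 1. Its *footprint* $\Phi(v)$ is the set of positions queried, so $|\Phi(v)|\le q+R$. Phase 1 queries a position $i$ only when $G$ has read it with conditional probability at least $\tau_1$. It therefore does so with probability at most $\tau_0/\tau_1$, and $\Pr[i\in\Phi(v)]\le2\tau_0/\tau_1$.

### 10.2 Pairing runs with opposite labels

We generate a run by first drawing $u$. If $u$ is finished, then with probability $1-|\mathbb E[b\mid u]|$ we draw two runs, one conditioned on $(u,b=1)$ and one on $(u,b=-1)$, and a fair coin selects the *real* run. In all remaining cases we draw a single run, which is real, from the residual distribution that gives the real run its correct law.

Call the set $W$ of one or two runs a *packet*. Let $\Phi(W)$ be the union of their footprints, and let $\Phi^\circ(W)$ be the part of it not recorded in $u$. Each member of $W$ is real with probability at least $1/2$. So for every position $i$ and every finished $u$,

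$$\Pr[W\text{ is single}]\le\mu+\gamma,\qquad\Pr[i\in\Phi(W)]\le\frac{4\tau_0}{\tau_1},\qquad\Pr[i\in\Phi^\circ(W)\mid u]\le2\tau_1. \tag{7}$$

In the *shared experiment*, several real runs use the same oracle, and each is then independently completed to a packet according to the conditional law of $W$ given its real run. Two packets *collide* if their footprints intersect.

**Claim 10.1.** *In the shared experiment with $\ell\le K$ copies, the probability that every packet collides with another is at most $\gamma^\ell$.*

*Proof.* Condition on the earlier packets and their real runs. The next run can be coupled with a run on a fresh oracle, so that the two agree until they reach an earlier footprint. By (7), the next packet collides with an earlier one with probability at most

$$K\cdot2(q+R)\cdot4\tau_0/\tau_1=\gamma^3.$$

The same holds in the reverse order. If every packet collides, then at least $\ell/2$ collide with an earlier packet, or at least $\ell/2$ collide with a later one. For $\ell\ge1$ this has probability at most $2\cdot2^\ell\gamma^{3\ell/2}\le\gamma^\ell$, because $\gamma\le1/16$. ∎

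### 10.3 Attackers without advice

**Lemma 10.2.** *Every algorithm $B$ making at most $mT$ queries has advantage at most $(\mu+4\gamma)^K$ on the product of $K$ labels, on average over the oracle.*

*Proof.* We may assume that $B$ is deterministic. Draw $K$ *independent* packets with their coins, and a uniform background oracle $O'$. Answer a query from the first real run that contains its position, or from $O'$ if there is none. Weight each outcome by

$$w=\mathbf 1[\text{the real runs are consistent}]\cdot2^{\sum_j|\Phi(v_j)|-|\bigcup_j\Phi(v_j)|}.$$

This is the likelihood ratio between shared and independent runs, so the weighted experiment is exactly the shared one. Let $J$ be the set of packets that collide with another. Then $w$ equals $w_J$, the same expression formed from the runs in $J$ alone.

**Cancellation.** Call $j$ *safe* if $j\notin J$, the packet $W_j$ is a pair, and $B$ never queries $\Phi^\circ(W_j)$. Flipping the coin of a safe $j$ changes neither $w$ nor anything that $B$ sees, so it preserves the set of safe indices. It also negates the product of the labels. Flipping the first safe coin is therefore a weight-preserving, sign-reversing involution. The advantage of $B$ is at most

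$$\mathbb E\big[w\cdot\mathbf 1[\text{no index is safe}]\big].$$

**Counting the remaining outcomes.** If no index is safe, then $[K]$ splits into $J$, a set $I$ of single packets, and a set $H$ of pairs. For each $j\in H$, there is a first time $t_j\le mT$ at which $B$ queries $\Phi^\circ(W_j)$. These times are distinct, since the packets in $H$ do not collide.

Fix a candidate choice of $J,I,H$ and the times. Condition on $O'$, on the packets and coins outside $H$, and on the views $u_j$ for $j\in H$, which must be finished. Simulate $B$ using only this information, except that $W_j$ and its coin are exposed just after $B$ chooses its $t_j$th query. A query whose position appears in no exposed real run or view is answered from $O'$.

On the event under consideration, this simulation agrees with the true execution. In the simulation, the $t_j$th query is chosen before anything about $W_j$ other than $u_j$ is exposed. By (7), the conditional probability of all the prescribed hits is at most $(2\tau_1)^{|H|}$.

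The packets in $I$ are all single with probability at most $(\mu+\gamma)^{|I|}$. Independently, Claim 10.1 gives

$$\mathbb E\big[w_J\cdot\mathbf 1[\text{each packet in }J\text{ collides with another in }J]\big]\le\gamma^{|J|}.$$

Summing over the times and the partitions, the advantage is at most

$$\sum_{J,I,H}\gamma^{|J|}(\mu+\gamma)^{|I|}(2\tau_1mT)^{|H|}=(\mu+4\gamma)^K.\qquad∎$$

### 10.4 Handling advice

We use the standard reduction from advice to multiple instances; see, for example, [CGLQ20]. Run $B_a$ on $m$ groups of $k$ copies and multiply the outputs. For each fixed oracle, this raises the advantage of $B_a$ to the $m$th power. Since $m$ is even, Lemma 10.2 gives

$$\mathbb E[\mathrm{Adv}(O)^m]\le2^S(\mu+4\gamma)^K.$$

By Markov's inequality, except with probability $\gamma$,

$$\mathrm{Adv}(O)^{1/k}\le(2^S/\gamma)^{1/K}(\mu+4\gamma)\le(1+\gamma)(\mu+4\gamma)\le\mu+6\gamma.$$

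It remains to compare $\mu$ with $\mathrm{adv}_A(O)$, whose mean is $\mu$. By the coupling in Claim 10.1, two runs sharing an oracle agree with two independent runs except with probability $\gamma^3$. Hence $\mathrm{adv}_A(O)$ has variance at most $2\gamma^3$. By Chebyshev's inequality, it is at least $\mu-\gamma$ except with probability $2\gamma$.

Adding the probability that Phase 0 aborts, we obtain $\mathrm{Adv}(O)^{1/k}\le\mathrm{adv}_A(O)+7\gamma$ except with probability $4\gamma$. The algorithm $A$ makes at most $q/(\gamma\tau_0)+R=\mathrm{poly}(q,k,S,T,1/\eta)$ queries. ∎

## A The matching upper bound for two copies

The following is Levin's argument [Lev87, GNW11], with the dependence on $\delta$ made explicit.

**Claim A.1.** *There is a constant $c>0$ such that if $\mathrm{adv}_s(f)\le\delta\le1$, $0<\varepsilon\le\delta$, and $1\le s'\le c(\varepsilon/\delta)^2s/\log(2/\delta)$, then $\mathrm{adv}_{s'}(f^{\oplus2})\le\delta^2+\varepsilon$.*

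*Proof.* Let $C$ have size $s'$. Draw $y_1,\dots,y_q\sim\mathcal D$ and put $h(x)=\frac1q\sum_if(y_i)C(x,y_i)$. For each fixed $x$, the mean of $h(x)$ has absolute value at most $\delta$, since $C(x,\cdot)$ is a small circuit. The advantage of $C$ equals

$$\mathbb E[fh]=\int_0^\infty\mathbb E\big[f\cdot(\mathbf 1[h>t]-\mathbf 1[h<-t])\big]\,dt.$$

For fixed samples, the difference of indicators is the average of two circuits of size $O(qs')$. Provided this size is at most $s$, the integrand is at most $\delta$. For $t>\delta$ it is also at most $2e^{-q(t-\delta)^2/2}$, by Fact 5.2.

Splitting the integral at $t=\delta+\sqrt{2\ln(1/\delta)/q}$ bounds it by $\delta^2+O\big(\delta\sqrt{\log(2/\delta)/q}\big)$. It suffices to take $q=\Theta((\delta/\varepsilon)^2\log(2/\delta))$. ∎
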